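# On the shortest odd limit cycle in weakly antisymmetric neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of binary neurons with antisymmetric couplings and parallel updates has limit cycles of length four only. We ask how much of this rule survives when the antisymmetry is just a weak statistical bias. For $N$ neurons with Gaussian couplings and any fixed, sufficiently small negative symmetry parameter $\eta$, we prove that, with probability tending to one, every cycle shorter than $\ell_N=\kappa^{-1}\log N$ has length divisible by four. Here $\kappa=\log\frac{\pi}{8|\eta|}+O(\eta^2)$. The threshold is sharp. Above it the rescaled odd lengths converge to a Poisson process, and the shortest exceeds $s\ell_N$ with limiting probability $s^{-1/4}$ for $s\ge1$.

The proof determines, for small $|\eta|$, the sign and size of the saddle-point complexity of Hwang et al. at every length. It also establishes the Catalan-number formula that they conjectured.

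## 1. Introduction

Recurrent networks of threshold units are among the simplest models in which memories are identified with attractors [1, 2]. These attractors include limit cycles, which can stand for stored temporal sequences. It is then natural to ask which periods a given type of connectivity makes available.

We consider configurations $\sigma\in\{-1,1\}^N$, updated in parallel by the map
$$T\sigma=\operatorname{sgn}(J\sigma).\tag{1}$$
The diagonal of $J$ is zero. The pairs $(J_{ij},J_{ji})$, $i<j$, are independent and centred Gaussian, with variances $1/N$ and correlation $\eta$.

At the two ends of the range the answer is deterministic. Symmetric networks have periods one and two only [3], and antisymmetric networks have period four only [4]. At $\eta=0$ the cycles have been compared with those of a random map by means of annealed approximations [5, 6]. Tanaka and Edwards counted the fixed points at $\eta=1$ [7] (see [8] for a rigorous treatment), and the shortest attractors at other values of $\eta$ were studied in [9].

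The closest work to ours is that of Hwang, Folli, Lanza, Parisi, Ruocco and Zamponi [10], which builds on [11]. They write the mean number of cycles of fixed length $L$ in the saddle-point form $(A_L/L)e^{N\Sigma_L}$. From the lengths $L\le8$ they conjecture that the first nonzero Taylor coefficient of $\Sigma_L(\eta)$ is given by a Catalan number, and that $\Sigma_L$ decays exponentially in $L$. Earlier, Bastolla and Parisi [12] argued heuristically that cycles of fixed odd length are exponentially rare for $\eta<0$, and that the mean counts approach random-map values at large length. In sparse networks, local motifs force every period to be a multiple of four [13].

These observations suggest a question which, to our knowledge, has not been posed: *how long is the shortest odd cycle of a fully connected network when $\eta$ is slightly negative?* A calculation at fixed $L$ cannot answer it. One has to follow $\Sigma_L$ until it is of order $1/N$, control all other contributions at such lengths, and pass from averages to a single sample.

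We do this for every fixed $\eta$ with $0<|\eta|\le\eta_0$, where $\eta_0$ is a small absolute constant. For $\eta<0$ the rule of four holds up to a sharp threshold of order $\log N$. Beyond it, on the same logarithmic scale, odd cycles occur as they would in a random map that commutes with the spin flip.

Section 2 sets up the counting formalism for lengths that grow with $N$. Section 3 gives the complexity, the prefactor and the distribution of cycles in one sample. Section 4 discusses the scope of the results. The longer proofs are in the appendices.

## 2. Methods

The letters $c,C$ denote positive absolute constants. In particular they do not depend on the number $n$ of time steps under consideration. We set $L_N=\lfloor\log^2N\rfloor$, and statements about large $N$ hold uniformly for $n\le2L_N$. A small radius $r$ is fixed first, then $\eta_0$ is chosen small in terms of $r$, and finally $N\to\infty$. The constants $c,C$ do not depend on $r$.

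For vectors indexed by neurons we write $\langle x,y\rangle=x\cdot y/N$ and $\|x\|^2=\langle x,x\rangle$. The Euclidean or Frobenius norm is $|\cdot|$, and $A:B=\operatorname{tr}A^TB$. The largest absolute row or column sum of a matrix is $\|\cdot\|_1$; it dominates $\|\cdot\|_{\rm op}$. We put $\alpha=\sqrt{2/\pi}$.

### 2.1 Rings of configurations

Since $T(-x)=-Tx$, we treat a cycle and its flipped image as one object, called a *ring*. A ring has *type* $(\ell,P)$ if $\ell$ is the least positive integer with $T^\ell x=\pm x$ and $P$ is this sign. It contains $2\ell$ configurations. For $P=1$ they form two cycles of length $L=\ell$. For $P=-1$ they form one skew-periodic cycle of length $L=2\ell$. We attach to each type the numbers
$$(m,\nu)=\begin{cases}(\ell,\,1)&\ell\text{ odd},\\ (\ell/2,\,2P)&\ell\text{ even}.\end{cases}\tag{2}$$

For $\eta<0$ we call a type *frustrated* if $4\nmid L$. This means that $\ell$ is odd, or that $\ell\equiv2 \pmod 4$ and $P=1$. For $\eta>0$ we call it frustrated if $\ell$ is even and $P=-1$.

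### 2.2 Basic formalism

A *shape* is a block-diagonal $n\times n$ matrix $U$ whose blocks are weighted cyclic shifts, $(U\sigma)_t=\zeta_t\sigma_{t-1}$. For weights in $[-1,1]$ consider the equations
$$h(t)=\zeta_tJ\sigma(t-1)+\sqrt{1-\zeta_t^2}\,z(t),\qquad \sigma(t)=\operatorname{sgn}h(t),\tag{3}$$
where the $z(t)$ are independent standard Gaussian vectors, independent of $J$. Let $\rho_U(A)$ be the mean number of solutions $H=(h_i(t))$ in a set $A\subset\mathbb R^{N\times n}$.

A block of size $\ell$ with weights $P,1,\dots,1$ counts the solutions of $T^\ell x=Px$. We call it the block of type $(\ell,P)$. If instead every block has a zero weight, the shape is *open*. Then (3) is a forward recursion with exactly one solution, so $\rho_U$ is a probability measure.

For a row $h\in\mathbb R^n$ put $\sigma=\operatorname{sgn}h$, $v=(\sigma,h)$ and $\tau=U\sigma$. The vectors $\tau(t)\in\mathbb R^N$ are the *inputs*. The order parameter is
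$$\Gamma=\frac1N\sum_iv_iv_i^T=\begin{pmatrix}Q&M\\M^T&F\end{pmatrix}.$$
When the rows have the standard Gaussian law $\gamma$, its mean $\Gamma_0$ has $Q=F=1$ and $M=\alpha$, where scalars denote multiples of the identity. Derivatives in $\Gamma$ are taken among symmetric matrices with $Q_{tt}=1$.

Define
$$K=1+U(Q-1)U^T,\qquad \mathcal T(G)=UQU^TG^TK^{-1},$$
$$G=(1+\eta\mathcal T)^{-1}(UMK^{-1}),\qquad \hat h=K^{-1}(h-\eta G\tau).$$
Appendix B shows that, for $\|\Gamma-\Gamma_0\|_{\rm op}\le c$,
$$d\rho_U=\exp\big[N\Phi(\Gamma)+\chi+O(n^3/N)\big]\,d\gamma^{\otimes N},\tag{4}$$
where
$$\Phi=-\tfrac12\log\det K-\tfrac12\operatorname{tr}(K^{-1}-1)F+\tfrac\eta2\operatorname{tr}K^{-1}GUM,$$
$$\chi=-\tfrac12\log\det(1+\eta\mathcal T)+\frac{1+\eta}{2N}\sum_i\big[\tau_i^TK^{-1}\tau_i-(\tau_i\cdot\hat h_i)^2\big]=O(n^2).$$

### 2.3 Average number of rings near the saddle point

For symmetric $B$ let
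$$\Lambda(B)=\log\int e^{v^TBv}d\gamma,\qquad d\mu_B=e^{v^TBv-\Lambda(B)}d\gamma .$$

**Proposition 1.** *There is $\eta_1>0$ such that, for complex $|\eta|\le\eta_1$ and $|\zeta_t|\le1.1$, the equations*
$$B=\nabla\Phi(\Gamma),\qquad\Gamma=\mu_B(vv^T)$$
*have a unique solution $(\Gamma_*,B_*)$ with $\|\Gamma_*-\Gamma_0\|_1\le c$. It is analytic, and $\|\Gamma_*-\Gamma_0\|_1+\|B_*\|_1\le C|\eta|$. For real parameters, changing one weight within $[-1,1]$ changes $\Gamma_*$ by at most $C|\eta|$ in Frobenius norm.*

Write $\mu=\mu_{B_*}$, and let $\mathcal C$ be the covariance of $vv^T$ under $\mu$. Let $\chi_*$ be $\chi$ at $\Gamma_*$, with the average over $i$ replaced by $\mu$. The complexity and the logarithm of the prefactor are
$$\Sigma_U=\Phi(\Gamma_*)-B_*:\Gamma_*+\Lambda(B_*),\qquad \psi_U=\chi_*-\tfrac12\log\det\big(1-\mathcal C\,\Phi''(\Gamma_*)\big).$$
Let $\Omega_r=\{|\Gamma-\Gamma_*|\le r\}$ and $\Omega_*=\Omega_{N^{-1/3}}$.

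**Proposition 2.** *On the domain of Proposition 1, $\Sigma_U$ and $\psi_U$ are analytic, with $|\Sigma_U|\le Cn$ and $|\psi_U|\le Cn^2$. For real $|\eta|\le\eta_0$ and weights in $[-1,1]$,*
$$\rho_U(\Omega_*)=e^{N\Sigma_U+\psi_U+o(1)},\qquad\rho_U(\Omega_r\setminus\Omega_*)\le e^{N\Sigma_U-cN^{1/3}},\tag{5}$$
*and, for every set $A$,*
$$\rho_U(A\cap\Omega_r)\le e^{N\Sigma_U+N^{o(1)}}\,\mu^{\otimes N}(A)^c.\tag{6}$$

Both propositions are proved in Appendix B. By uniqueness, $\Gamma_*$ splits as a direct sum whenever $U$ does, and $\Sigma_U$ is then additive. Uniqueness also makes $\Gamma_*$ invariant under rotating or flipping one ring.

We may therefore call a tuple of distinct rings *typical* if its fields lie in $\Omega_*$, whichever starting configurations are used. Subtuples of a typical tuple are typical. For blocks of given types, every solution in $\Omega_*$ comes from distinct rings of exactly these types, because its off-diagonal overlaps are small.

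## 3. Results

### 3.1 Complexity at arbitrary length

Write $\Sigma_\ell^P$ for the complexity of the block of type $(\ell,P)$. Appendix C identifies it with the saddle point expanded in [10] and proves the following. Here $\mathrm{Cat}_m=\frac1{m+1}\binom{2m}m$.

**Theorem 1.** *For each type, as $\eta\to0$,*
$$\boxed{\ \Sigma_\ell^P=\frac\nu2\,\mathrm{Cat}_m\Big(\frac{2\eta}\pi\Big)^m+O_\ell(\eta^{m+1}).\ }\tag{7}$$
*There is a function $\kappa(\eta)=\log\frac\pi{8|\eta|}+O(\eta^2)$ such that, for real $0<|\eta|\le\eta_0$ and all types simultaneously,*
$$\boxed{\ c\le\frac{\Sigma_\ell^P}{\nu\,(\operatorname{sgn}\eta)^m\,m^{-3/2}e^{-\kappa m}}\le C.\ }\tag{8}$$

For $P=1$, equation (7) is the conjecture of [10], including the leading-order relation $\Sigma_{2L}^+\sim2\Sigma_L^+$ for odd $L$. (For $\ell=4$ it has a factor $P$ that is absent from the formula printed there.) Equation (8) shows that every frustrated type has negative complexity.

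### 3.2 Prefactor of long cycles

The prefactor can be controlled without evaluating its determinant.

**Proposition 3.** *Let $\eta$ be real with $|\eta|\le\eta_0$. Open shapes have $\Sigma_U=\psi_U=0$. If the weights lie in $[-1,1]$ and all blocks have size at least $\ell$, then $|\psi_U|\le Cn^2\,1.1^{-\ell}$.*

*Proof.* Fix $n$, set one weight in each block to zero, and take the others real and small. With probability tending to one $\|J\|_{\rm op}\le3$, so the solution of (3) has $|\Gamma-\Gamma_0|<r/2$. Also $|\Gamma_*-\Gamma_0|<r/2$, because $\Gamma_*=\Gamma_0$ at $U=0$. Hence $\rho_U(\Omega_r)\to1$, and (5) forces $\Sigma_U=\psi_U=0$. Analyticity removes the smallness assumption.

It follows that, for a general shape, every monomial in the Taylor series of $\psi_U$ in the weights contains all the weights of at least one block. Thus $z\mapsto\psi_{zU}$ vanishes to order $\ell$ at zero. It is bounded by $Cn^2$ on $|z|\le1.1$, so the Schwarz lemma applies. ∎

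### 3.3 Absence of other frustrated cycles

So far we have counted only rings near the saddle point. Appendix D proves that there are no other short frustrated rings, even in the presence of given typical ones.

**Proposition 4.** *Fix $0<|\eta|\le\eta_0$. Prescribe $k\ge0$ frustrated types with $\sum_j\ell_j\le L_N$. Consider the typical $k$-tuples of these types that become atypical when some further frustrated ring with $L\le L_N$ is appended. For large $N$, their mean number is at most $e^{-N^{1/4}}$.*

For $k=0$ this says that, with high probability, all frustrated rings with $L\le L_N$ are typical.

### 3.4 Distribution of frustrated cycles within one sample

**Theorem 2.** *There is $\eta_0>0$ with the following property. Fix a real $\eta$ with $0<|\eta|\le\eta_0$, put $\ell_N=\kappa(\eta)^{-1}\log N$, and count a cycle and its flipped image once. As $N\to\infty$, the following limits hold in law on bounded subsets of $[0,\infty)$.*

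*(a) Let $\eta<0$. The points $L/\ell_N$ of the odd cycles, and the points $L/(2\ell_N)$ of the cycles with $L\equiv2\pmod 4$, converge to independent Poisson processes on $(1,\infty)$. Their intensities are $\frac{ds}{4s}$ and $\frac{3\,ds}{8s}$. In particular, the shortest lengths $L_{\rm odd}$ and $L_{(2)}$ in the two classes satisfy, for $s,s'\ge1$,*
$$\boxed{\ \mathbb P\big(L_{\rm odd}>s\ell_N,\ L_{(2)}>2s'\ell_N\big)\longrightarrow s^{-1/4}\,s'^{-3/8}.\ }\tag{9}$$

*(b) Let $\eta>0$. The points $L/(4\ell_N)$ of the skew-periodic cycles with $4\mid L$ converge to a Poisson process on $(1,\infty)$ with intensity $\frac{ds}{4s}$.*

*Proof.* In each case the points are the values $m/\ell_N$ of the frustrated rings. By (5), the mean number of typical ordered tuples of given types is
$$e^{N\Sigma_U+\psi_U+o(1)}\prod_j\frac1{2\ell_j}.\tag{10}$$

Fix $\varepsilon>0$. If $m\le(1-\varepsilon)\ell_N$, then (8) gives $N\Sigma_\ell^P\le-N^{\varepsilon/2}$, so such types contribute $o(1)$ typical rings on average. The types with $(1-\varepsilon)\ell_N<m<\ell_N$ contribute $O(\varepsilon)+o(1)$, since $\Sigma_\ell^P<0$ and $\psi_U\to0$. By Proposition 4 with $k=0$, with probability tending to one no frustrated ring has $m<\ell_N$.

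Now fix $A>1$ and keep only the frustrated rings with $\ell_N\le m\le A\ell_N$. For tuples of bounded size, (8) and Proposition 3 show that the exponent in (10) tends to zero uniformly.

Let $\mathcal E_j$ be the event that all tuples of at most $j$ rings are typical. Suppose it fails, and take any typical $k$-tuple. Append, one at a time, those members of an atypical tuple that it does not yet contain. After fewer than $j$ steps we reach a typical tuple with an atypical extension. There are $N^{o(1)}$ choices of types, so Proposition 4 shows that the complement of $\mathcal E_j$ contributes $o(1)$ to the mean number of typical $k$-tuples. Taking $k=0$ also gives $\mathbb P(\mathcal E_j)\to1$.

Let $j\to\infty$ slowly enough. The counts of rings in disjoint sets of types, multiplied by the indicator of $\mathcal E_j$, then have the limiting joint factorial moments of independent Poisson variables. Each type contributes $1/(2\ell)$ to the mean.

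It remains to add these contributions. Odd cycles have type $(m,1)$ with $m$ odd, which gives $1/(2m)$ for every second $m$. Lengths $L\equiv2\pmod4$ come from $(m,-1)$ and $(2m,1)$ with $m$ odd, which give $3/(4m)$ for every second $m$. In (b) the type is $(2m,-1)$, which gives $1/(4m)$ for every $m$. ∎

## 4. Discussion and conclusions

For Gaussian couplings and fixed small $\eta<0$, the large network has the following behaviour.

- Below length $\ell_N$, all periods are multiples of four with probability tending to one.
- Odd periods become possible at $\ell_N$, whereas periods congruent to $2$ modulo $4$ become possible only at $2\ell_N$.
- Above these thresholds, the limiting laws of the rescaled lengths do not depend on $\eta$.

The constant $8|\eta|/\pi$, which appears in [10] as a conjectured decay factor of the complexity, thus sets at leading order a length scale of individual samples.

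We have not estimated $\eta_0$, and we do not know whether (9) holds throughout $-1<\eta<0$ or for other coupling distributions. For types that are not frustrated, $\Sigma_\ell^P$ counts the typical rings only, and we make no claim about the total number.

## Appendix A. The one-site measure

**Lemma A.** *There is $c_0>0$ such that the following hold for symmetric $B$ with $\|B\|_1\le c_0$. Write $\Gamma_B=\mu_B(vv^T)$.*

*(a) For complex $B$, the function $\Lambda$ is analytic, $|\Lambda|\le n$ and $\|\Gamma_B\|_1\le C$. The fourth-order moments of the coordinates are bounded by $C$, and $|\mu_B(e^{\theta\cdot v})|\le e^{C|\theta|^2}$ for all complex $\theta$.*

*(b) For real $B$ and real symmetric $D$ with $|D|\le c$, we have $\mu_B(e^{v^TDv-D:\Gamma_B})\le C$.*

*(c) For real $B,\theta$ and $0<s\le1$, we have $\mu_B(|h_t|\le s,\ |\theta\cdot v|\le C|\theta|)\ge cs$.*

*Proof.* (a) We use a standard polymer expansion [14]. Let $\|\theta\|_\infty\le2c_0$ and $v_t=(\sigma_t,h_t)$. Write
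$$v^TBv+\theta\cdot v=\sum_tV_t+\sum_{t<s}V_{ts}.$$
Expand the exponential in the factors $e^{V_{ts}}-1$ and group connected components. The result is a sum of products $\prod_j w_{X_j}$ over families of disjoint sets of times, with $w_{\{t\}}=e^{V_t}-1$. Every connected graph has a spanning tree, so for $|X|\ge2$
$$|w_X|\le e^{Cc_0\sum_{t\in X}|v_t|^2}\sum_{\text{trees on }X}\ \prod_{\text{edges }ts}C|B_{ts}||v_t||v_s|.$$

Root each tree at $t$. Summing over the $j$ children of a vertex costs $(Cc_0)^j/j!$, and the $L^2(\gamma)$ norm at that vertex is at most $C^{j+1}j!$. There are at most $4^k$ plane trees with $k$ edges. For small $c_0$ we obtain
$$\sum_{X\ni t}2^{|X|}\|w_X\|_{L^2(\gamma)}\le1.$$

The partition function on a set $A$ of times obeys
$$Z_A=Z_{A\setminus t}+\sum_{t\in X\subset A}\gamma(w_X)Z_{A\setminus X}.$$
By induction $|Z_A/Z_{A\setminus t}-1|\le1/2$, which proves the claims on $\Lambda$. Let $\mu_{B,\theta}$ be the normalised measure including the tilt $\theta$. If $f$ depends only on the times in $A$, separating the polymers that meet $A$ gives
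$$|\mu_{B,\theta}(f)|\le(2e)^{|A|}\|f\|_{L^2(\gamma)}.\tag{A.1}$$

This bounds the fourth-order moments. It also shows that $\nabla_\theta\log Z$ is a bounded analytic map from a ball of $\ell^\infty$ to $\ell^\infty$. Cauchy's estimates give $\|\Gamma_B\|_1\le C$, and bound the fourth derivative of $\log Z$ on $\ell^1\times(\ell^\infty)^3$. By symmetry and multilinear interpolation, that derivative is bounded on $(\ell^4)^4$. Since $Z$ is even in $\theta$, for $\|\theta\|_\infty\le c_0$ we get
$$|\mu_B(e^{\theta\cdot v})|\le\exp\big[\tfrac12\operatorname{Re}\theta^T\Gamma_B\theta+C\omega(\theta)^2\big],\qquad\omega^2=\sum_a\min(|\theta_a|^4,|\theta_a|^2).\tag{A.2}$$

For general $\theta$, let $\theta''$ consist of the coordinates exceeding $c_0$ in modulus. Apply (A.1) with tilt $\theta-\theta''$ and $f=e^{\theta''\cdot v}$. This costs $e^{C|\theta''|^2}$, and the quadratic form changes by at most $C|\theta''|^2$. So (A.2) holds for all $\theta$, which completes (a).

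(b) By Cauchy–Schwarz we may assume that $D$ is semidefinite. Then $e^{v^TDv}=\mathbb Ee^{\theta\cdot v}$ with $\theta=\sqrt{2D}\,g$ and $g$ standard Gaussian. Insert (A.2). The quadratic term has mean $D:\Gamma_B$, and its matrix in $g$ has Frobenius norm at most $C|D|$. The function $\omega$ is $C|D|^{1/2}$-Lipschitz in $g$, and $\mathbb E\omega^2\le12|D|^2$. Gaussian integration and concentration give (b).

(c) Given $h_t\in[-1,1]$, the other coordinates have a law of the same kind, tilted by a vector of bounded Euclidean norm. The normalisation of this tilt is at least one by Jensen's inequality. Together with the bound on $Z_A/Z_{A\setminus t}$, this shows that $h_t$ has density at least $c$ on $[-1,1]$. By (a) and Cauchy–Schwarz, the conditional second moment of $\theta\cdot v$ is at most $C|\theta|^2$. Chebyshev's inequality finishes the proof. ∎

## Appendix B. Evaluation of the average number of rings

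### B.1 Derivation of equation (4)

For a fixed array of signs, the right side of the first equation in (3) is Gaussian, with covariance
$$\delta_{ij}K_{ts}+\frac\eta N\tau_{jt}\tau_{is}-\frac{1+\eta}N\delta_{ij}\tau_{it}\tau_{is}.\tag{B.1}$$
The density of $\rho_U$ at $H$ is this Gaussian density, taken with the signs of $H$.

Write (B.1) as $\mathbb K-\mathbb D$, where $-\mathbb D$ is the last term. Direct substitution shows that $\mathbb K^{-1}H$ has rows $\hat h_i$, with $G=N^{-1}\sum_i\tau_i\hat h_i^T$. Sylvester's identity gives $\det\mathbb K=(\det K)^N\det(1+\eta\mathcal T)$. These two facts produce $\Phi$ and the first term of $\chi$.

We have $\|\mathbb D\|_{\rm op}\le2n/N$ and $\operatorname{tr}\mathbb D\le2n$. Moreover $\mathbb K^{-1}$ differs from $\delta_{ij}K^{-1}$ by a bounded operator of rank at most $n^2$. Expanding to first order in $\mathbb D$ gives the rest of $\chi$, with error $O(n^3/N)$. The same expansion shows that the $N\times n$ array $\hat H=(\mathbb K-\mathbb D)^{-1}H$ satisfies
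$$\|\hat H\|_{\rm op}\le C\sqrt N.\tag{B.2}$$

### B.2 Proof of Proposition 1

Expanding the inverses and the logarithm writes $\Phi$ as a geometrically convergent sum of traces of products of $U$, $U^T$ and blocks of $\Gamma-\Gamma_0$. Hence $\nabla\Phi$ is bounded and analytic near $\Gamma_0$, both in $\|\cdot\|_1$ and in $\|\cdot\|_{\rm op}$. The second and third derivatives of $\Phi$ are bounded in Frobenius norm.

At $\eta=0$ and $\Gamma=\Gamma_0+\Delta$, the linear terms cancel. The quadratic term is $\mathcal R(U\Delta_QU^T,\Delta)$, where
$$\mathcal R(\Xi,\Delta)=\tfrac12\,\Xi:\Delta_F-\tfrac14|\Xi|^2 .$$
In particular, every term of $\nabla\Phi$ contains a factor $\eta$ or a block of $\Gamma-\Gamma_0$.

Let $\mathcal C_0$ be the covariance of $vv^T$ under $\gamma$. It acts separately on each pair of times. On off-diagonal pairs it is $B\mapsto2\Gamma_0B\Gamma_0$, and on diagonal pairs it is given by the covariance of $(|h|,h^2)$. So it is bounded with bounded inverse. Put $I(\Delta)=\frac12\Delta:\mathcal C_0^{-1}\Delta$.

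For symmetric $\Xi$ with zero diagonal, let $\mathcal D\Xi$ be the image under $\mathcal C_0$ of the matrix whose only nonzero block is $F=\Xi/2$. Its blocks are $(Q,M,F)=(\alpha^2\Xi,\alpha\Xi,\Xi)$. Completing the square gives
$$I(\Delta)-\mathcal R(\Xi,\Delta)=I(\Delta-\mathcal D\Xi).\tag{B.3}$$

Let $\mathcal A\Delta=\mathcal D(U\Delta_QU^T)$. The $j$th powers of $\mathcal A$ and $\mathcal A^T$ are bounded by $C(1.21\alpha^2)^j$ in both $|\cdot|$ and $\|\cdot\|_1$, and $1.21\alpha^2<1$. By (B.3), the Hessian $\Phi_0''$ at $\eta=0$, $\Gamma=\Gamma_0$ satisfies
$$1-\mathcal C_0\Phi_0''=\mathcal C_0(1-\mathcal A)^T\mathcal C_0^{-1}(1-\mathcal A).\tag{B.4}$$
This operator therefore has a bounded inverse in both norms. The analytic implicit function theorem in $\|\cdot\|_1$, with Lemma A(a), gives the solution and its bound uniformly in $n$.

For real parameters, $\mathcal C-\mathcal C_0$ and $\Phi''-\Phi_0''$ are symmetric operators of size $O(\eta)$ in the norm induced by $\|\cdot\|_1$. A spectral radius is at most any induced norm, so they are also $O(\eta)$ in the norm induced by $|\cdot|$. Finally,
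$$\partial_{\zeta_t}\Gamma_*=(1-\mathcal C\Phi'')^{-1}\mathcal C\,\partial_{\zeta_t}\nabla\Phi .$$
In each term the derivative replaces one factor $U$ or $U^T$ by a matrix of Frobenius norm one, and a factor $O(\eta)$ remains. Thus $|\partial_{\zeta_t}\Gamma_*|\le C|\eta|$. ∎

### B.3 Proof of Proposition 2

The bounds on $\Sigma_U$ and $\psi_U$ follow from Lemma A(a) and (B.4), since the determinants act in dimension $O(n^2)$. The rest is a Laplace approximation in the manner of [15], in growing dimension.

With $\Delta=\Gamma-\Gamma_*$, equation (4) becomes
$$d\rho_U=e^{N\Sigma_U+N\Theta(\Delta)+\chi+o(1)}d\mu^{\otimes N},\tag{B.5}$$
where
$$\Theta=\tfrac12\Delta:\Phi''\Delta+O(|\Delta|^3)=\mathcal R(U\Delta_QU^T,\Delta)+O\big((|\eta|+|\Delta|)|\Delta|^2\big).$$
By Lemma A(b), the cumulant generating function of $vv^T-\Gamma_*$ is $\frac12D:\mathcal CD+O(|D|^3)$. Chernoff's bound with $D=\mathcal C_0^{-1}\Delta'$ gives, for $|\Delta'|\le2r$,
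$$\mu^{\otimes N}\big(|\Delta-\Delta'|\le1/N\big)\le C\exp\big[-NI(\Delta')+CN(|\eta|+|\Delta'|)|\Delta'|^2\big].\tag{B.6}$$

By (B.3) we have $I-\mathcal R=I((1-\mathcal A)\Delta)\ge c|\Delta|^2$. Cover $\Omega_r$ by $e^{N^{o(1)}}$ balls of radius $1/N$. For $1\le s\le1+c$ and $u\ge0$ this yields
$$\int_{u\le|\Delta|\le r}e^{sN\Theta}d\mu^{\otimes N}\le e^{N^{o(1)}-cNu^2}.$$
This proves the second part of (5) and, with Hölder's inequality, (6). It also reduces the first part of (5) to the region $|\sqrt N\Delta|\le N^{1/20}$, on which $e^{N\Theta+\chi}\le e^{CN^{1/10}}$.

We now use Zaitsev's theorem [16, Theorem 1.1], in the coupling form supplied by Strassen's theorem. Suppose that independent centred vectors $\xi_i\in\mathbb R^d$ satisfy
$$|\mathbb E(\xi_i\cdot a)^2(\xi_i\cdot b)^{j-2}|\le\tfrac12j!\,(t|b|)^{j-2}\,\mathbb E(\xi_i\cdot a)^2\quad\text{for all }a,b\text{ and }j\ge3 .$$
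Then, for each $\lambda>0$, their sum can be coupled to a centred Gaussian vector of the same covariance so that the two differ by more than $\lambda$ with probability at most $Cd^{5/2}\exp(-c\lambda/(d^{5/2}t))$.

Lemma A(b) and $\mathcal C\ge c$ give the hypothesis for $\sqrt N\Delta$, with $t=C/\sqrt N$. So $\sqrt N\Delta$ is within $N^{-1/4}$ of a Gaussian vector, except with probability $e^{-N^{1/5}}$.

Freezing the coefficients of $\chi$ at $\Gamma_*$ changes it by $O(n^2|\Delta|)$. Its summands are then independent and bounded by $Cn|v_i|^2$. Bernstein's inequality gives $\chi=\chi_*+o(1)$, except with probability $e^{-N^{1/5}}$.

Both exceptional events contribute negligibly. Outside them we may replace $\sqrt N\Delta$ by the Gaussian vector, with an error $o(1)$ in the exponent. The Gaussian integral is $\det(1-\mathcal C\Phi'')^{-1/2}$. Truncating it at radius $N^{1/20}\pm1$ costs a factor $1+o(1)$, because $\mathcal C^{-1}-\Phi''\ge c$. ∎

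## Appendix C. Perturbation theory to all orders: proof of Theorem 1

Let $U$ be the block of type $(\ell,P)$. Then $\operatorname{tr}U^{2m}=\nu m$, and $\operatorname{tr}U^{2j}=0$ unless $m\mid j$. Sections C.1–C.3 concern formal power series in $\eta$, and Section C.4 turns the result into estimates. We use the linked-cluster expansion [17]. The idea of isolating graphs that wind once is familiar from finite-size corrections in field theory [18].

### C.1 The action

Let $\varphi_K$ be the centred Gaussian density of covariance $K$. The function $\Phi$ is the stationary value, over $G$, of
$$\frac1N\sum_i\log\frac{\varphi_K(h_i-\eta G\tau_i)}{\varphi_1(h_i)}-\frac\eta2\operatorname{tr}G^2 .$$
Let $R/2$ be the derivative of this expression in $Q$ through $K=UQU^T$. Substituting into the definition of $\Sigma_U$ shows that $\Sigma_\ell^P$ is a stationary value of
$$\mathcal S=\log\mathcal Z-\tfrac12\operatorname{tr}RQ-\tfrac\eta2\operatorname{tr}G^2,\qquad\mathcal Z=\int\varphi_K(h-b\sigma)e^{\sigma^TR\sigma/2}dh,\quad b=\eta GU.$$
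After a Fourier transform in $h$, this is the action of [10].

The Taylor series of $\mathcal Z$ is
$$\mathbf E\exp\big[\tfrac12\lambda^T(K-1)\lambda+\lambda^Tb\sigma+\tfrac12\sigma^TR\sigma\big].$$
Here $\mathbf E$ is a formal expectation which factorises over times, with one-time moments $\mathbf E\,\sigma^a\lambda^k=\int(\operatorname{sgn}h)^a(-\partial_h)^k\varphi_1\,dh$. Denote normalised averages with the above weight by $[\![\cdot]\!]$. The stationarity equations are
$$Q=[\![\sigma\sigma^T]\!],\qquad G=U[\![\sigma\lambda^T]\!],\qquad R=U^T[\![\lambda\lambda^T]\!]U.\tag{C.1}$$

At $\eta=0$ our solution is $(R,Q,G)=(0,1,\alpha U)$. In this order of the variables the linearised system is triangular. Its diagonal blocks are the identity for $G$, and the identity minus an operator of norm at most $\alpha^2$ for $R$ and $Q$. So it is invertible.

Both $\log\mathcal Z$ and the averages in (C.1) are sums over connected graphs. The vertices are one-time cumulants, placed freely in time. A cumulant vanishes unless it has even degree and at least one $\sigma$ leg. Orient each $b$-edge from its $\sigma$ end to its $\lambda$ end. When $R=0$ we obtain the following rule.

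(∗) *Every vertex carries an external $\sigma$ or an outgoing $b$-edge.*

### C.2 The infinite line

First replace the ring by $\mathbb Z$, let $U$ be the shift, and put $y=U^2$. We seek a solution
$$R=0,\qquad Q=\sum_{j\in\mathbb Z}Q_jy^j,\qquad G=Ug,\qquad g=\sum_{j\ge0}g_jy^j,\tag{C.2}$$
with $Q_0=1$ and $Q_j,g_j=O(\eta^{|j|})$. Then $b=\eta yg$. Say that an edge carrying $y^j$ has displacement $j$ and length $|j|$. All edges have positive length, all $b$-edges point forward, and a graph of total length $k$ is $O(\eta^k)$.

The right sides of (C.1) preserve this form. Indeed, (∗) gives $R=0$ and excludes negative powers in $g$. The only term in which the unknowns enter without a gain of order is $\alpha^2Q_j$, in the equation for $Q_j$ with $j\ne0$. Since $\alpha^2\ne1$, the equations can be solved order by order.

Consider a graph contributing to $g$. By parity, each of its bridges separates the two external legs. By (∗), each bridge is a $b$-edge directed towards the external $\sigma$. If $p=\sum_jp_jy^j$ is the sum over bridgeless graphs, it follows that $g=p/(1-bp)$. Hence
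$$g=p\,\mathsf C(x),\qquad x=\eta yp^2,\qquad\mathsf C(x)=\sum_{k\ge0}\mathrm{Cat}_kx^k=1+x\mathsf C(x)^2.\tag{C.3}$$

Each of the $j$ gaps between the external legs is crossed by an odd number of edges. In a bridgeless graph this number is at least three. Also, a graph contributing to $p_0$ cannot have length one. Therefore
$$p_0=\alpha+O(\eta^2),\qquad p_j=O(\eta^{3j}).\tag{C.4}$$

### C.3 Wrapping the line around the ring

Use (C.2), with the ring matrix $U$, as a trial point. Edges keep their displacement labels. A connected graph now lives on a circle of $m$ times, spaced by steps of two.

Graphs whose closed walks all have zero displacement lift to the line and reproduce the equations solved there. All other graphs have length at least $m$. So the trial point solves (C.1) up to $O(\eta^m)$, and by invertibility it lies within $O(\eta^m)$ of the true solution. Stationarity gives
$$\Sigma_\ell^P=\mathcal S(\text{trial})+O(\eta^{2m}).$$

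Take a graph of length less than $2m$ contributing to $\log\mathcal Z$. By (∗) it has a directed cycle, which winds around the circle and crosses every gap. Some gap is therefore crossed exactly once, by a $b$-edge. Deleting this edge leaves a connected graph that lifts to the line. Call any edge with this property *essential*.

Cutting an essential edge produces a graph for $g$ on the line. The other essential edges are exactly its bridges. So the graphs that wind once and have $k$ essential edges, one of them marked, have total weight $\nu m[y^m](bp)^k$. Dividing by $k$ and summing gives
$$\Sigma_\ell^P=\nu m[y^m]\big\{-\log(1-bp)-\tfrac\eta2yg^2\big\}+O(\eta^{2m}).$$
By (C.3), the expression in braces is
$$\mathsf F(x)=\log\mathsf C(x)-\tfrac12(\mathsf C(x)-1)=\sum_{k\ge1}\frac{\mathrm{Cat}_k}{2k}x^k .$$
With $w=\eta y$ we arrive at
$$\Sigma_\ell^P=\nu\eta^ms_m+O(\eta^{2m}),\qquad s_m=m[w^m]\,\mathsf F\big(w\,p(w/\eta)^2\big).\tag{C.5}$$
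Together with (C.4), this proves (7).

### C.4 Estimates at fixed $\eta$

On a ring of odd length $\ell$, form $g=U^{-1}G$ and $b=\eta GU$ from the exact solution. By Proposition 1, $g(1+bg)^{-1}$ is analytic and bounded on a disc independent of $\ell$. It equals $\sum_jp_jU^{2j}+O(\eta^\ell)$. Letting $\ell\to\infty$ gives Cauchy bounds for the Taylor coefficients of $p_j$, uniformly in $j$. By (C.4), $|p_j|\le C(C|\eta|)^{3j}$.

Thus, on a fixed small disc of complex $\eta$,
$$x(w)=w\,p(w/\eta)^2=\tfrac2\pi w\,(1+O(\eta^2))\qquad(|w|\le10).$$
Its inverse is $w(x)=\frac\pi2x(1+O(\eta^2))$ on $|x|\le2$. Cauchy's estimate on $|w|=1/4$ gives $|s_m|\le Cm4^m$. The remainder in (C.5) is therefore bounded by $Cm$ on a fixed disc, and the Schwarz lemma yields
$$|\Sigma_\ell^P-\nu\eta^ms_m|\le Cm(C|\eta|)^{2m}.\tag{C.6}$$

Now let $\eta$ be real. We have $s_m=\frac1{2\pi\mathrm i}\oint w(x)^{-m}\mathsf F'(x)\,dx$, where $\mathsf F'=(\mathsf C-1)/2x$ has a cut along $[1/4,\infty)$. Deforming the contour to the unit circle and the cut gives
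$$s_m=\frac1\pi\int_{1/4}^1w(x)^{-m}\frac{\sqrt{4x-1}}{4x^2}\,dx+O\big((2/3)^m\big).$$
So $s_m$ lies between constant positive multiples of $m^{-3/2}w(1/4)^{-m}$ once $m$ exceeds an absolute constant. For the finitely many smaller $m$, the same follows from $s_m>0$ at $\eta=0$.

For small $\eta_0$, the error (C.6) is less than half the main term for every $m\ge1$. This proves (8) with $\kappa=\log(w(1/4)/|\eta|)$. ∎

## Appendix D. Cycles away from the saddle point: proof of Proposition 4

Let $U_0$ be the shape of the prescribed types. We call the corresponding rings *planted*. Let $\mathbb P_0(\mathcal E)$ be the mean number of solutions $H^0\in\Omega_*$ for which $\mathcal E$ holds. Its total mass is at most $e^{N^{o(1)}}$, since $\Sigma_{U_0}\le0$. We freely discard $N^{o(1)}$ events of mass at most $e^{-cN^{1/3}}$ each.

We write $o_\eta(1)$ for a quantity bounded, for all large $N$, by a function of $\eta$ alone that vanishes as $\eta\to0$. A configuration $x$ is *periodic* if it lies on a cycle of length at most $L_N$. Its predecessor on the cycle is $x^-$. All nets below have mesh $1/N$ and $e^{N^{o(1)}}$ points.

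### D.1 The fields on a cycle are almost Gaussian

Write $J=\sqrt{1-|\eta|}\,X+\sqrt{|\eta|}\,Y$, where $X$ and $Y$ are independent coupling matrices with parameters $0$ and $\operatorname{sgn}\eta$. Given $H^0$, their means are the off-diagonal parts of
$$\sqrt{1-|\eta|}\,\hat H\tau^T/N\qquad\text{and}\qquad\sqrt{|\eta|}\,(\hat H\tau^T\pm\tau\hat H^T)/N .$$
These are bounded by (B.2). Conditioning decreases covariances, so Anderson's inequality and the usual Gaussian norm bound let us assume $\|X\|_{\rm op},\|Y\|_{\rm op}\le C$.

By Lemma A(a) and Cauchy's estimate in $B$, the characteristic functions of $v$ under $\mu$ and $\gamma$ differ by $o_\eta(1)$ on bounded sets. Hoeffding's inequality, a net and (6) let us assume the same for the empirical law of the planted rows $v_i$.

**Revealing an orbit.** We use successive Gaussian conditioning, as in [19]. Let $E^0=\tau K^{-1/2}$, whose columns are an orthonormal basis of the planted inputs for $\langle\cdot,\cdot\rangle$. Fix $x$, and extend this basis by applying Gram–Schmidt to $x,Tx,\dots,T^{L_N-1}x$. At a linear dependence, choose a new direction by a fixed rule. Call the new columns $E$.

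Reveal $Y$ and $XE^0$, and then the columns of $XE$ in order. Each column has conditionally independent Gaussian entries. Standardise them, using fresh Gaussians where a variance vanishes. This gives a standard Gaussian $N\times L_N$ matrix $Z=Z^{(x)}$, independent of $(H^0,Y,XE^0)$.

The zero diagonal of $X$ causes a small correction. Gaussian regression in row $i$ gives
$$(XE)_i=W_iZ_i+O\big(\sqrt{L_N/N}\big)\,|(XE^0)_i| .$$
Here $W_i$ is lower triangular with nonnegative diagonal, $W_iW_i^T=1-e_ie_i^T$, and $\sum_i|e_i|^2\le2L_N$. Since
$$|W_i-1|^2\le2\sum_t\big(1-(W_i)_{tt}\big)\le-\log(1-|e_i|^2),$$
we have $\|W_i-1\|_{\rm op}\le2N^{-1/4}$ outside at most $2L_N\sqrt N$ exceptional rows. For $a=(a^0,a^1)$ put $w_a=H^0a^0+Za^1$. With the exceptional rows omitted,
$$\|J(E^0a^0+Ea^1)-w_a\|\le C\sqrt{|\eta|}\,|a|.\tag{D.1}$$

**Removing the factor $2^N$.** The main observation is that a periodic $x$ can almost be recovered from $Z^{(x)}$. Indeed, $x=\operatorname{sgn}Jx^-$, and $x^-=E^0a^0+Ea^1$ for a unit vector $a$.

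Put $\delta=|\eta|^{1/4}$. Let $\mathcal X(H^0,Z)$ be the set of sign vectors that, for some $a$ in a net of the sphere, agree with $\operatorname{sgn}w_a$ at all but $\delta N$ of the sites where $|w_{a,i}|>\delta$. By (D.1), every periodic $x$ belongs to $\mathcal X(H^0,Z^{(x)})$.

For a fixed $a$ there are at most $e^{o_\eta(1)N}2^{\#\{i:|w_{a,i}|\le\delta\}}$ such vectors. Given $H^0$, the $w_{a,i}$ are independent and their average law is close to the standard Gaussian. Hence $\mathbb E_Z|\mathcal X|^2\le e^{o_\eta(1)N}$. The law of $Z^{(x)}$ does not depend on $x$. So for any set $\mathcal B$, possibly depending on $H^0$,
$$\sum_x\mathbb P_0\big(x\text{ periodic},\,Z^{(x)}\in\mathcal B\big)\le\int\mathbb E_Z\big[|\mathcal X|1_{\mathcal B}\big]d\mathbb P_0\le e^{o_\eta(1)N}\sup_{H^0}\mathbb P(Z\in\mathcal B)^{1/2},\tag{D.2}$$
with the discarded events removed throughout.

For fixed $\varepsilon>0$, consider the following properties of $Z$:

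- $\big|N^{-1}\sum_ie^{\mathrm i\theta\cdot v_i}(e^{\mathrm ia\cdot Z_i}-e^{-|a|^2/2})\big|\le\varepsilon$ for all $|\theta|,|a|\le1/\varepsilon$;
- $\|Z^TZ/N-1\|_{\rm op}\le\varepsilon$;
- $\sum_{i\in S}|Z_i|^2\le\varepsilon N$ whenever $|S|\le N^{2/3}$.

By Hoeffding and chi-square bounds, with union bounds over $e^{o(N)}$ choices, they fail with probability at most $e^{-c(\varepsilon)N}$. Let $\varepsilon$ tend to zero slowly enough with $\eta$. By (D.2), we may assume that they hold for every periodic $x$. This has two consequences.

**(F1)** The bound (D.1) holds with all rows included, and with $o_\eta(1)|a|$ on the right.

**(F2)** Take any two linear forms in $(v_i,Z_i)$ whose coefficient vectors have bounded norm. Their joint empirical law is within $o_\eta(1)$, in quadratic Wasserstein distance, of their law when $(h_i,Z_i)$ is standard Gaussian.

For (F2), the characteristic functions and second moments are close, and the comparison laws are uniformly subgaussian, so compactness applies. The comparison law of $w_a$ is standard Gaussian when $|a|=1$. Hence inner products involving the signs of the fields can also be computed in the Gaussian model, up to $o_\eta(1)$.

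### D.2 Overlaps are close to zero or to $\pm1$

Let $f(q)=\frac2\pi\arcsin q$. If $x,y$ lie on the ring of one periodic configuration or on the planted rings, then (F1) and (F2) give
$$\langle Tx,Ty\rangle=f(\langle x,y\rangle)+o_\eta(1).$$

On $[0,1]$ the function $f$ is increasing and $f(q)\le q-c\min(q,1-q)$. A sequence with $q_{t+1}\le f(q_t)+\varepsilon$ therefore decreases strictly while in $[C\varepsilon,1-C\varepsilon]$, and cannot leave $[0,C\varepsilon]$. If it is periodic, all its terms are at most $C\varepsilon$ or all are at least $1-C\varepsilon$.

Thus $|\langle x,y\rangle|$ is either $o_\eta(1)$ or $1-o_\eta(1)$. In the second case we call $x,y$ *near*. The alternative, and the sign for a near pair, are constant along the orbit of the pair.

Next let $q_t$ be the squared norm of the projection of $T^tx$ on the planted inputs. In the Gaussian model,
$$\mathbb E\big(\mathbb E[\operatorname{sgn}w_a\mid h]\big)^2=f(|a^0|^2).$$
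So the projections of $T^{t+1}x$ and of $JT^tx$ on the span of all planted configurations and fields have squared norms at most $f(q_t)+o_\eta(1)$ and $q_t+o_\eta(1)$. The same dichotomy follows for $q_t$.

If $q_t=1-o_\eta(1)$, then $T^tx$ is within $o_\eta(1)$ of a combination $\sum_s\beta_s\sigma(s)$ of planted configurations with $|\beta|=1$. By (F2), the corresponding sum of independent signs is close in law to a variable with values $\pm1$. Its fourth moment $3-2\sum_s\beta_s^4$ is then close to one, so some $|\beta_s|$ is close to one.

Every ring of periodic configurations is therefore of one of two kinds. Either it is *attached*, meaning that its configurations are near those of a planted ring, or it is *free*, meaning that all the above projections are $o_\eta(1)$.

### D.3 From single overlaps to the whole order parameter

A *segment* is a sequence $x,\dots,T^{j-1}x$ on a free ring with no two members near. Let $U$ be the direct sum of $U_0$ and the open block with $j$ weights $0,1,\dots,1$. Then $\Sigma_U\le0$. Form $\Gamma$ from the planted fields and from $Jx^-,Jx,\dots,JT^{j-2}x$, and let $\Delta(x)=\Gamma-\Gamma_*$. We prove that, outside discarded events,
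$$|\Delta(x)|\le r/2\quad\text{for every segment}.\tag{D.3}$$

Put $\tilde U=U_0\oplus1$ and $\Xi=\tilde U\Delta_Q(x^-)\tilde U^T$. The Gram matrix of all the inputs, including $x^-$, is $1+\Xi+O(\eta)$ in operator norm.

**Claim.** *We may assume that $|\Delta(x)|,|\Delta(x^-)|\le r$ implies $|\Delta(x)-\mathcal D\Xi|\le r/100$.*

*Proof.* Label the first time of the segment by $0$. Fix net approximations to $\Xi$ and to the coordinates $a$ of $x^-$. Fix also the set $S$ of sites where $\operatorname{sgn}w_a\ne x$. Since $|S|=o_\eta(1)N$, there are $e^{o_\eta(1)N}$ choices in all.

Replace the field $Jx^-$ by the vector $g$ obtained from $w_a$ by reversing signs on $S$. Then $\operatorname{sgn}g=x$, and $\Delta=\Delta(x)$ changes by $o_\eta(1)$.

Condition on $H^0$, $Y$, $XE^0$ and the first $j-1$ columns of $Z$. These determine all the other fields. If $g$ were conditionally standard Gaussian, summing over $x$ would give the measure $\rho_U$ restricted to $H^0\in\Omega_*$. In fact $w_a$ has independent Gaussian entries, with some mean vector $\bar w$ and common variance $V$. We compute the likelihood ratio on the event under consideration.

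Let $\beta$ be the coefficients of the projection of $x^-$ on the other inputs, and denote column $0$ of a matrix by the subscript $0$. Up to errors $o_\eta(1)$, the Gram matrix and (F1) give
$$\beta=\Xi_0+O(r^2),\qquad V=1-|\beta|^2+O(r^3),\qquad\bar w=\sum_{t\ne0}\beta_th(t).$$
Sign reversals preserve the standard Gaussian density. So the logarithm of the likelihood ratio, divided by $N$, is
$$-\tfrac12\log V-\frac{\|w_a-\bar w\|^2}{2V}+\frac{\|w_a\|^2}2=\Xi_0\cdot(\Delta_F)_0-\tfrac12|\Xi_0|^2+O(r^3)+o_\eta(1).$$
The main terms are exactly the contribution of row and column $0$ to $\mathcal R(\Xi,\Delta)$.

The remaining entries of $\Xi$ agree with $U\Delta_QU^T$ up to $O(\eta)$ in Frobenius norm. Both are the same Gram matrix minus a reference matrix. The two references use the saddle of the open block with its first or its last time removed. By Proposition 1, each is within $C|\eta|$ of the saddle of the shorter block.

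We now combine the likelihood ratio with (B.5), (B.6) and (B.3). The mass of the violating event is at most
$$\exp N\Big[-\inf_{|\Delta-\mathcal D\Xi|\ge r/200}I(\Delta-\mathcal D\Xi)+Cr^3+o_\eta(1)\Big]\le e^{-cr^2N}.\qquad∎$$

We prove (D.3) by induction on $j$. For $j=1$, freeness and (F2) give $|\Delta|=o_\eta(1)$.

For $j\ge2$, apply the hypothesis to the two segments obtained by deleting an end. Proposition 1 accounts for the change of reference. The entries joining the two ends are $o_\eta(1)$ by (F2), since their predecessors are not near. Hence every segment of length $j$ satisfies
$$|\Delta|^2\le2(r/2+C|\eta|)^2+o_\eta(1)\le r^2 .$$
The Claim now applies to all of them. If $q$ is the largest value of $|\Delta_Q|$ among these segments, then $q\le\alpha^2q+r/100$, so $q\le r/36$. Finally $|\Delta|\le2q+r/100<r/2$.

### D.4 Nearby trajectories separate

We exclude two situations.

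**(A)** *A free frustrated ring has a near return before it closes.* Let $d<\ell$ be the least time at which $T^dx$ is near $x$, with sign $P'$. The near-return times form a subgroup of $\mathbb Z$, so $d\mid\ell$ and $P=P'^{\ell/d}$. It follows that $(d,P')$ is frustrated too. Choose $x$ on the ring to maximise its distance from $y=P'T^dx$.

Let $U$ be $U_0$ together with the block of type $(d,P')$. Let $H$ consist of the planted fields and $Jx,\dots,JT^{d-1}x$. It solves (3), except that one input is $x$ instead of $y$. By (D.3) and Proposition 1, $H\in\Omega_r$.

**(B)** *An attached ring is not planted.* Take a planted $x$ and a nearby $y$ on this ring, and move along their orbits to maximise their distance. Flipping both if necessary, we may assume that $x$ is an input. Put $U=U_0$ and $H=H^0$.

In both cases $\Sigma_U\le0$, and $h(t)=Jx$ for some $t$. The configurations $x,y$ differ on a set $S$ of $\delta N$ sites, where now $1/N\le\delta\le o_\eta(1)$. By maximality, $Tx$ and $Ty$ differ on at most $\delta N$ sites. We fix $U,t,S$ and bound the mass of this event.

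**The density of $H$.** In case (A), the density is (4) with $\Gamma$ changed in one row and column, by $O(\sqrt\delta)$ in Frobenius norm. Since $\|\nabla\Phi\|_{\rm op}\le Cr$ in this region, it is at most $e^{Cr\sqrt\delta N+O(n^2)}$ times the density of $\rho_U$. In case (B) it is the density of $\rho_U$.

**Many fields are small.** By Lemma A(c), Lemma A(a), Chernoff bounds and nets, the following hold except with $\mu^{\otimes N}$-probability $e^{-c\sqrt\delta N}$:

1. For every $|\theta|\le C$, at least $c\sqrt\delta N$ sites outside $S$ have $|h_i(t)|\le\sqrt\delta$ and $|\theta\cdot v_i|\le C'$.
2. For every unit $\theta$, $\sum_{i\in S}(\theta\cdot v_i)^2\le N/100$.

By (6), the exceptional arrays have $\rho_U$-mass at most $e^{-c\sqrt\delta N}$.

**Many of these sites flip.** Condition on an array with properties 1 and 2. Put $u=(y-x)/(2\sqrt\delta)$, so that $\|u\|=1$. Decompose $u=\tau\beta+u^\perp$, where $\tau$ holds the actual inputs and $u^\perp$ is orthogonal to them. Property 2 gives $\|u^\perp\|\ge1/2$. Gaussian regression with (B.1) gives
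$$\mathbb E[(Ju)_i\mid H]=h_i\cdot\beta+\eta\sum_s\tau_{is}\langle u^\perp,\hat H(s)\rangle-\frac{1+\eta}Nu_i^\perp\,\tau_i\cdot\hat H_i .$$
Outside $S$ we have $|u_i^\perp|\le C\sqrt n$. So by (B.2) this mean equals $\theta\cdot v_i+o(1)$ there, for some $|\theta|\le C$.

The conditional covariance of $Ju$ outside $S$ lies between $c$ and $2$. For the lower bound, condition further on $Y$ and $X\tau$. The entries then become independent, with variances $(1-|\eta|)\|u^\perp\|^2+o(1)$.

Restrict attention to the sites supplied by property 1. Write $Ju$ there as the sum of its bounded mean, independent $\mathcal N(0,c)$ entries, and an independent Gaussian vector of covariance at most $2$. Except with probability $e^{-c\sqrt\delta N}$, the last vector is bounded by $C$ on half of these sites.

Since $Jy=h(t)+2\sqrt\delta\,Ju$, each site in that half then has $(Ty)_i\ne(Tx)_i$ independently with probability at least $c$. As $\delta$ is much smaller than $\sqrt\delta$, the probability of at most $\delta N$ disagreements is at most $e^{-c\sqrt\delta N}$.

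Summing over $S$ bounds the mass of (A) and (B), for given $U,t,\delta$, by
$$\exp\big[N\delta\log(e/\delta)+Cr\sqrt\delta N-c\sqrt\delta N+N^{o(1)}\big]\le e^{-c\sqrt N}.$$
We discard these events.

Every remaining frustrated ring with $L\le L_N$ is either planted, or free with its $\ell$ successive configurations forming a segment. In the second case, (D.3) and Proposition 1 place the enlarged tuple in $\Omega_r$. Its complexity is negative. By (5), the tuples in $\Omega_r\setminus\Omega_*$ have total mean number at most $e^{-cN^{1/3}}$. All the discarded events together have mass less than $e^{-N^{1/4}}$, which proves Proposition 4. ∎
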